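# Connectivity Alone Cannot Count Clusters at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of connected components of a density level set can be estimated by counting the large components of the ε-neighborhood graph of a sample, with no preliminary estimate of the density. We show that this costs a power of the sample size, in every dimension $d\ge2$ and for every smoothness $\beta>0$. A kernel method resolves a valley of depth $\delta$ with about $\delta^{-2-d/\beta}$ observations, whereas the graph needs $\delta^{-1/\gamma-d/\beta}$, where $\gamma<1/2$ is a universal constant. The reason is a general inequality: in any graph whose vertices form a Poisson process of mean size $W$, the expected number of vertices that are pivotal for a connection is at most $2W^\gamma$. This improves the exponent $1/2$ of Moore and Shannon. It also shows, in all dimensions, that the bound $2/d$ on the correlation length exponent of percolation is strict, and that connection events with vanishing influences are noise sensitive.

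*Index Terms* — Cluster analysis, Level set, Single linkage, Random geometric graph, Percolation, Pivotal point.

*AMS Classification*: 62G05, 62H30, 60K35.

## 1 Introduction

One of the oldest ways to cluster data is to group the observations that can be joined by short steps. This is single linkage. Its population counterpart is due to Hartigan [12]: the clusters of a density $f$ on $\mathbb R^d$ at level $t>0$ are the connected components of
$$\mathcal L(t)=\{x\in\mathbb R^d: f(x)\ge t\}.$$
We write $k(t)$ for their number.

Biau, Cadre and Pelletier [3] estimate $k(t)$ by discarding the observations where a density estimate is below $t$ and counting the components of a neighborhood graph on the others. In a remark, they report a referee's question: can similar results be obtained from the components of the standard neighborhood graphs alone?

For the ε-neighborhood graph, the qualitative answer is known. Single linkage is not fully consistent when $d\ge2$ (Hartigan [13]). However, Penrose [22] showed that, for a radius tuned to the percolation threshold, the components holding a positive fraction of the sample detect the clusters. Pruning by size is also used in practice (Stuetzle [23]). The methods with optimal rates, by contrast, first estimate the density (Chaudhuri, Dasgupta, Kpotufe and von Luxburg [5], Wang, Lu and Rinaldo [24]). What remains is to know whether this first step buys any accuracy.

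We prove that it does, by a power of $n$, in every dimension. No argument based on the information in the sample can show this, since the sample is large enough for other methods to succeed. One has to show that connectivity wastes that information.

An increasing event that depends on $W$ independent random objects can react to a relative change of order $W^{-1/2}$ in their frequency, and no smaller change. Moore and Shannon [19] used this bound for relay networks. Chayes, Chayes, Fisher and Spencer [6] used it to show that the correlation length exponent of percolation is at least $2/d$. For connection events, a better exponent than $1/2$ is known for series-parallel networks (Boppana [4]; see Dubiner and Zwick [8] for other networks), for planar lattices (Kesten [16]), and whenever critical connection probabilities decay polynomially (Dewan and Muirhead [7]). In high dimensions the correlation length exponent is known exactly (Hara [11]). To our knowledge, no improvement of the exponent was available for general graphs, or even in dimension three. We obtain one that holds for all graphs at once.

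The idea is to reveal all the vertices except a small fraction $s$. Most pivotal locations are then still adjacent to two long, distinct components. For a suitable $s$, such locations fill a proportion of space much smaller than $s$. Keeping only them gives a smaller problem of the same kind, and the gain can be iterated. We use the two-cluster identity of Aizenman, Kesten and Newman [1], in the form given by Hutchcroft [14], Newman's change of parameter [20], Menshikov's decomposition at cut points [18], and a bound in the spirit of O'Donnell and Servedio [21]. Restricting attention to "important" points is familiar in planar percolation (Garban, Pete and Schramm [9]).

Section 2 defines the estimators and the general model. Section 3 states and proves the main results. The estimates on components that they require are proved in Appendix A.

## 2 Notation and assumptions

Let $X_1,\dots,X_n$ be independent with density $f$, and write $\mathbb P_f$ for their law. The graph $\mathcal G_n(r)$ joins $X_i$ and $X_j$ when $\|X_i-X_j\|\le r$. We denote by $k_n(r,m)$ the number of its components with at least $m$ vertices. We write $A\leftrightarrow_r B$ if some component meets both sets $A$ and $B$.

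Fix $d\ge2$ and $t,\beta,L>0$. For $0<\delta<t$, let $\mathcal F(\delta)$ be the class of densities satisfying the next two assumptions.

**Assumption 1**

(a) The density vanishes outside the ball of radius $L$, and its Hölder norm of order $\beta$ is at most $L$.

(b) Each component of $\mathcal L(t)$ contains a ball of radius $1/L$ on which $f\ge2t$.

**Assumption 2**

The inclusions $\mathcal L(t+\delta)\subset\mathcal L(t)\subset\mathcal L(t-\delta)$ induce bijections between connected components.

As a benchmark, take a kernel estimator $f_n$, and let $\hat k_n$ count the components of $\{f_n\ge t-\delta/2\}$ that meet $\{f_n\ge t+\delta/2\}$. If $\|f_n-f\|_\infty\le\delta/2$, then
$$\mathcal L(t+\delta)\subset\{f_n\ge t+\delta/2\}\subset\mathcal L(t)\subset\{f_n\ge t-\delta/2\}\subset\mathcal L(t-\delta),$$
so $\hat k_n=k(t)$. With a suitable kernel and bandwidth, $\|f_n-f\|_\infty\le C(\log n/n)^{\beta/(2\beta+d)}$ with probability at least $1-1/n$ (see [24]). Hence
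$$\sup_{f\in\mathcal F(\delta)}\mathbb P_f\big(\hat k_n\ne k(t)\big)\le\frac1n\qquad\text{as soon as}\qquad \frac n{\log n}\ge C\delta^{-2-d/\beta}.\tag{2.1}$$

We now describe the general model. A *network* consists of a Borel subset $\mathcal X$ of a Euclidean space, a finite atomless measure $\mu$ on $\mathcal X$, a symmetric and reflexive Borel relation $\sim$ on $\mathcal X$, and two Borel sets $A,B\subset\mathcal X$. The relation, called adjacency, is otherwise arbitrary.

Let $\xi\subset\mathcal X$ be finite. A *chain* in $\xi$ is a sequence $z_1\sim\dots\sim z_j$ of its points, with $j\ge1$. Chains define the *components* of $\xi$. We put $\mathcal N(\xi)=\{x\in\mathcal X: x\sim z\text{ for some }z\in\xi\}$. The set $\xi$ *connects* if one of its components meets both $A$ and $B$. A location $x$ is *pivotal* for $\xi$ if $\xi\cup\{x\}$ connects and $\xi$ does not. We then call $x$ a *cut point* of $\xi\cup\{x\}$.

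Let $\omega$ be a Poisson process with intensity $\mu$, and set
$$\pi(x)=\mathbb P(x\text{ is pivotal for }\omega),\qquad I=\int\pi\,\mathrm d\mu,\qquad W=\mu(\mathcal X).$$
We refer to Last and Penrose [17] for thinning, marking and the Mecke formula
$$\mathbb E\sum_{x\in\omega}F(x,\omega\setminus\{x\})=\int\mathbb E\,F(x,\omega)\,\mu(\mathrm dx).$$
By this formula, $I$ is the expected number of cut points of $\omega$, and
$$I=\mathbb E\big[\mathbf 1_{[\omega\text{ connects}]}(|\omega|-W)\big]\le\sqrt W.\tag{2.2}$$

The letter $C$ denotes constants that may change from line to line.

## 3 Main results

Throughout, $\gamma\in[1/3,1/2)$ is the universal constant of Theorem 3.2 below.

**Theorem 3.1** *Let $L$ be large enough. There exist $C,\delta_0>0$, depending only on $d$, $t$ and $\beta$, such that for $\delta\le\delta_0$ the class $\mathcal F(\delta)$ contains a density $f$ with two clusters and a density $g$ with one cluster, with the following properties. Set*
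$$\eta_n=\delta\,(n\delta^{d/\beta})^\gamma+n^{\gamma-1/2}\log n .$$
*Then, for all $n\ge2$, $0<r\le1$ and $1\le m\le n$,*
$$\mathbb P_f\big(k_n(r,m)\ne2\big)+\mathbb P_g\big(k_n(r,m)\ne1\big)\ge1-C\,(n/m)^2\,\eta_n.\tag{3.1}$$
*Moreover, there are balls $A$ and $B$, one in each cluster of $f$, on which $f=g\ge2t$, and such that*
$$\big|\mathbb P_f(A\leftrightarrow_rB)-\mathbb P_g(A\leftrightarrow_rB)\big|\le C\eta_n.\tag{3.2}$$

For example, let $n$ be of order $\delta^{-2-c-d/\beta}$, with $0<c<1/\gamma-2$, and let $\delta\to0$. By (2.1), the kernel method is right with probability at least $1-1/n$. But $\eta_n$ is bounded by a negative power of $n$. Counting the components that hold a fixed fraction of the sample is therefore asymptotically no better than tossing a coin, whatever the radius. The same holds for all $m\ge n^{1-c'}$, with $c'>0$ small. By (3.2), no other rule for selecting components can make them match the clusters.

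The theorem rests on the following improvement of (2.2).

**Theorem 3.2** *There is a universal constant $\gamma\in[1/3,1/2)$ such that, for every network and every Borel set $D\subset\mathcal X$,*
$$\int_D\pi\,\mathrm d\mu\le2\,\mu(D)^\gamma.$$

The loss also occurs at fixed densities. Let $f$ be a bounded density, let $x_0\in\mathbb R^d$, and put $q(x)=\|x-x_0\|^2/(1+\|x-x_0\|^2)$. Consider the densities $f_\tau=e^{\tau q}f/Z_\tau$, $\tau\in\mathbb R$. For Borel sets $A$ and $B$, let $R_n=\inf\{r:A\leftrightarrow_rB\}$.

**Corollary 3.1** *Let $\lambda,t_0>0$ and $a>2/(d+2/\gamma)$. There is at most one $\tau$ for which, under $f_\tau$,*
$$\frac{\lambda}{nR_n^d}=\frac{t_0}{Z_\tau}+\mathrm O_{\mathbb P}(n^{-a}).$$

To interpret this, let $f$ be smooth with compact support. Suppose that the clusters containing $A$ and $B$ merge at level $t_0$ through a nondegenerate saddle $x_0$, the only critical point at that level. For small $\tau$, they merge under $f_\tau$ at level $t_0/Z_\tau$. When $\lambda$ is the percolation threshold, $\lambda/(nR_n^d)$ is the single linkage estimate of this level. With at most one exception in the family, it misses the usual kernel rate $n^{-2/(d+4)}$ by a power of $n$.

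Theorem 3.2 also has consequences for Bernoulli bond percolation with parameter $p$. A *connection event* is the event that two disjoint sets of vertices of a finite graph are joined by an open path. The influence $\mathrm{Inf}_e$ is the probability that the state of the edge $e$ decides the event. A sequence of events is *noise sensitive* if, for each fixed $\varepsilon>0$, resampling every edge with probability $\varepsilon$ makes the old and new indicators have covariance tending to zero. On $\mathbb Z^d$, let $\Lambda_b=\{-b,\dots,b\}^d$. For $p$ below the critical value $p_c$, the correlation length $\Xi(p)$ is defined by $\mathbb P_p(0\leftrightarrow\partial\Lambda_b)=e^{-b/\Xi(p)+\mathrm o(b)}$.

**Corollary 3.2** *Let $p$ range over a compact subset of $(0,1)$.*

*(a) Uniformly over all graphs, connection events and sets of edges $F$,*
$$\sum_{e\in F}\mathrm{Inf}_e\le C|F|^\gamma\qquad\text{and}\qquad\sum_e\mathrm{Inf}_e^2\le C\big(\max_e\mathrm{Inf}_e\big)^{1-2\gamma}.$$

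*(b) For every $d\ge2$,*
$$\liminf_{p\uparrow p_c}\frac{\log\Xi(p)}{\log(1/(p_c-p))}\ge\frac1{\gamma d}>\frac2d.$$

*(c) Every sequence of connection events whose largest influence tends to zero is noise sensitive. For every $d\ge2$, this includes the end-to-end crossing of $\{0,\dots,b\}\times(\mathbb Z/b\mathbb Z)^{d-1}$ as $b\to\infty$.*

**Remark** The proof gives a value of $\gamma$ very close to $1/2$. We do not determine the best one, nor the exact rate of single linkage. In Theorem 3.1, $r$ and $m$ may depend on $n$, $f$ and $g$, but not on the sample. The $k$-nearest neighbor graph, also mentioned in [3], is not treated here.

The proof of Theorem 3.2 uses three lemmas. The first shows that networks are stable under conditioning.

**Lemma 3.1** *Let $\xi$ be a finite set that does not connect, and let $D$ be a Borel set. There are an adjacency relation on $D$ and sets $A',B'\subset D$ for which a finite set $\zeta\subset D$ connects if and only if $\xi\cup\zeta$ connects in the original network.*

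**Proof** Declare $x,y\in D$ adjacent if $x\sim y$, or if both are adjacent to the same component of $\xi$. Let $A'$ consist of the points of $D$ that lie in $A$ or are adjacent to a component of $\xi$ meeting $A$. Define $B'$ likewise. Removing the points of $\xi$ from a chain from $A$ to $B$ leaves a nonempty chain from $A'$ to $B'$ for the new relation. Conversely, any such chain can be completed with points of $\xi$. $\square$

A *chain from $x$ to $z$ in $\xi$* is a chain in $\xi$ that starts in $\mathcal N(\{x\})$ and ends at $z$. When one exists, the points lying on all such chains, $z$ included, are called *compulsory for $z$*. The set $\xi$ is *$\ell$-deep from $x$* if some $z\in\xi$ can be reached from $x$ and has at least $\ell$ compulsory points. In that case the component of $z$ is itself $\ell$-deep from $x$.

**Lemma 3.2** *Let $\xi$ be $\ell$-deep from $x$. Delete each of its points independently with probability $s$. The remaining set is $\ell$-deep from $x$ with probability at least $(1-s)^\ell$.*

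**Proof** We first claim that every $\ell$-deep set $\xi$ has a subset $P(\xi)$ of $\ell$ points such that $\xi\setminus\{w\}$ is $\ell$-deep for each $w\notin P(\xi)$.

Take a self-avoiding chain from $x$ to a point $z$ with at least $\ell$ compulsory points. Let $P(\xi)$ consist of the first $\ell$ of them along this chain, and let $z'$ be the $\ell$-th. Each point of $P(\xi)$ is compulsory for $z'$, since a chain to $z'$ avoiding it could be continued to $z$ along the fixed chain. Conversely, a point compulsory for $z'$ lies on the fixed chain no later than $z'$. It is also compulsory for $z$, because every chain to $z$ passes through $z'$. Thus $P(\xi)$ is exactly the set of points compulsory for $z'$. After removal of $w\notin P(\xi)$, the point $z'$ can still be reached, and the points of $P(\xi)$ are still compulsory. This proves the claim.

Now decide the fate of the points one at a time. Let $\xi'$ be the set of points not deleted so far. As long as $\xi'\setminus P(\xi')$ contains an undecided point, decide that point. By the claim, $\xi'$ remains $\ell$-deep. When the procedure stops, at most $\ell$ points are undecided. They all survive with probability at least $(1-s)^\ell$. $\square$

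Given an integer $\ell\ge2$, put $s=1/(4\ell)$. Let $\omega^-$ be obtained from $\omega$ by deleting each point with probability $s$. Then $\omega^-$ and $\omega'=\omega\setminus\omega^-$ are independent Poisson processes with intensities $(1-s)\mu$ and $s\mu$. Define the set of *important* locations by
$$\mathcal I_\ell=\{x\in\mathcal X:\text{ at least two components of }\omega^-\text{ are }\ell\text{-deep from }x\}.$$

**Lemma 3.3** *If $I\ge4\ell$, then*
$$\int\mathbb P(x\text{ is pivotal for }\omega,\ x\in\mathcal I_\ell)\,\mu(\mathrm dx)\ge I/4.$$

**Proof** In each finite set that connects, choose a shortest chain from $A$ to $B$ by a measurable rule. All the cut points lie on it. Call a cut point *central* if at least $\ell$ cut points precede it and at least $\ell$ follow it. At most $2\ell$ cut points are not central. By the Mecke formula,
$$\int\mathbb P\big(x\text{ is a central cut point of }\omega\cup\{x\}\big)\,\mu(\mathrm dx)\ge I-2\ell\ge I/2.$$

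Suppose that $x$ is central. The parts of the chain before and after $x$ lie in two components of $\omega$, which are distinct because $\omega$ does not connect. Every cut point preceding $x$ is compulsory for going from $x$ to the first point of the chain. Otherwise $\omega\cup\{x\}$ would connect without it. So the first component is $\ell$-deep from $x$, and by symmetry so is the second.

By Lemma 3.2, the surviving parts of both are $\ell$-deep from $x$ with conditional probability at least $(1-s)^{2\ell}\ge1/2$. In that case $x\in\mathcal I_\ell$. $\square$

**Proof of Theorem 3.2** Conditioning on $\omega\setminus D$ and using Lemma 3.1, we may assume that $D=\mathcal X$. Let $J$ be the universal integer of Proposition A.4, and define $\gamma$ by
$$1-2\gamma=\frac1{2J+2}.$$
Fix $W_0>0$, and let $Q$ be the supremum of $I/W^\gamma$ over all networks with $0<W\le W_0$. By (2.2), $Q$ is finite. Consider one of these networks.

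If $I<2^{2J+2}$, then (2.2) gives $I=I^{1-2\gamma}I^{2\gamma}\le2W^\gamma$.

Suppose now that $I\ge2^{2J+2}$. Proposition A.4 provides $\ell\le2^{2J}$ such that
$$\mathbb E\,\mu(\mathcal I_\ell)\le2^{-12}sW.\tag{3.3}$$
Condition on $\omega^-$, which determines $\mathcal I_\ell$, and on $\omega'\setminus\mathcal I_\ell$. The remaining points form a Poisson process on $\mathcal I_\ell$ with intensity $s\mu$. If the revealed points connect, no location is pivotal. Otherwise, Lemma 3.1 gives a network of total mass $s\mu(\mathcal I_\ell)\le W_0$. In both cases,
$$s\int_{\mathcal I_\ell}\mathbb P\big(x\text{ is pivotal for }\omega\mid\omega^-,\ \omega'\setminus\mathcal I_\ell\big)\,\mu(\mathrm dx)\le Q\,\big(s\mu(\mathcal I_\ell)\big)^\gamma.$$
Take expectations. Since $I\ge4\ell$, Lemma 3.3 applies on the left. On the right, use Jensen's inequality and (3.3). We obtain
$$sI/4\le Q\,(2^{-12}s^2W)^\gamma.$$
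Now $2^{-12\gamma}\le1/16$, and $s^{2\gamma-1}\le2$ because $s\ge2^{-2J-2}$. Hence $I\le(Q/2)W^\gamma$.

The two cases together give $Q\le\max(2,Q/2)$, so $Q\le2$. As $W_0$ was arbitrary, the theorem follows. $\square$

We use the theorem through the next lemma.

**Lemma 3.4** *Let $\mu\le\nu\le(1+\varepsilon)\mu$, with $\nu=\mu$ outside $D$. Then*
$$0\le\mathbb P_\nu(\omega\text{ connects})-\mathbb P_\mu(\omega\text{ connects})\le2\varepsilon\,\nu(D)^\gamma.$$

**Proof** Let $\mu_u=\mu+u(\nu-\mu)$, $0\le u\le1$, with pivotal probability $\pi_u$. By Russo's formula for Poisson processes ([17], Chapter 19), the derivative in $u$ of the connection probability is $\int\pi_u\,\mathrm d(\nu-\mu)$. This is at most $\varepsilon\int_D\pi_u\,\mathrm d\mu_u\le2\varepsilon\nu(D)^\gamma$. $\square$

**Proof of Theorem 3.1** Let $\varphi$ be a smooth even function, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Write $x=(x_1,x')$ and $h=\delta^{1/\beta}$. Define
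$$g(x)=\big[(t-2\delta)\varphi(x_1/4)+2t\varphi(2|x_1|-2)\big]\varphi(\|x'\|/\rho)+4\delta\,\varphi(x_1/4)\,\varphi(\|x'\|/h),$$
where $\rho$ is chosen so that $\int g=1$. Note that $\rho$ has a positive limit as $\delta\to0$. With $z=(7,0,\dots,0)$, put
$$\psi(x)=4\delta\,\varphi(x_1/h)\,\varphi(\|x'\|/h),\qquad f=g-\psi+\psi(\cdot-z).$$

For small $\delta$, both are densities, with uniformly bounded supports and Hölder norms. The translated bump is lower than $t-\delta$, and lies at distance more than $1$ from the support of $g$. The functions $g$ and $g-\psi$ are nonincreasing in $\|x'\|$, so the components of their level sets can be read on the axis $x'=0$. There, at each level in $[t-\delta,t+\delta]$, the level set of $g$ is one interval containing $[-2,2]$. That of $g-\psi$ consists of two intervals, containing $[-2,-h]$ and $[h,2]$. Finally, $f=g\ge2t$ on two balls $A$ and $B$ of fixed radius centered at $(\pm1,0,\dots,0)$. Thus $f,g\in\mathcal F(\delta)$ for $L$ large, with two clusters and one cluster respectively.

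Let $Y_1,Y_2,\dots$ be independent with density $g$. Independently for each $i$, *move* $Y_i$ to $X_i=Y_i+z$ with probability $\psi(Y_i)/g(Y_i)$, and otherwise put $X_i=Y_i$. The $X_i$ are independent with density $f$. Take $\|x-y\|\le r$ as the adjacency relation. We claim that, for $n'\in\{n-2,n\}$ and any two Borel terminal sets,
$$\mathbb P\big(\{Y_1,\dots,Y_{n'}\}\text{ connects, but its unmoved points do not}\big)\le C\eta_n.\tag{3.4}$$

We may assume that $n$ is large. Let $u=\sqrt n\log n$, and let $N_-\le N_+$ be Poisson variables with means $n-u$ and $n+u$, independent of the points and their moves. With probability at least $1-C/n$, we have $N_-\le n'\le N_+$. The unmoved points with index at most $N_-$ form a Poisson process with intensity $(n-u)(g-\psi)$. It is contained in $\{Y_i:i\le N_+\}$, which is Poisson with intensity $(n+u)g$. So it suffices to bound the difference between the connection probabilities of these two processes.

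Apply Lemma 3.4 twice. The support of $\psi$ has volume at most $(2h)^d$, and $g\le(1+C\delta)(g-\psi)$ on it. Passing from $(n-u)(g-\psi)$ to $(n-u)g$ thus costs at most $C\delta(nh^d)^\gamma$. Passing from there to $(n+u)g$ costs at most $C(u/n)n^\gamma$. This proves (3.4). Since $r\le1$, no moved point is adjacent to the support of $g$, and (3.2) follows.

Say that a pair of indices $\{i,j\}$ is *split* if both points are unmoved, and they are connected in the graph on $Y_1,\dots,Y_n$ but not in the graph on $X_1,\dots,X_n$. Condition on $Y_i$ and $Y_j$, and apply (3.4) to the other $n-2$ points, with the balls of radius $r$ around $Y_i$ and $Y_j$ as terminal sets. This shows that each pair is split with probability at most $C\eta_n$.

Suppose that $k_n(r,m)$ equals $2$ on the $X$ sample and $1$ on the $Y$ sample, and that fewer than $m$ points are moved. The two large components of the $X$ graph then consist of unmoved points. Both lie in the single large component of the $Y$ graph, so at least $m^2$ pairs are split. By Markov's inequality, the probability that both counts are right is at most
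$$C\frac{n^2}{m^2}\eta_n+\frac nm\int\psi.$$
Since $\int\psi\le C\delta h^d\le C\eta_n$, this proves (3.1). $\square$

**Proof of Corollary 3.1** Suppose that the expansion holds for $\tau<\tau'$. Choose $a'$ with $2/(d+2/\gamma)<a'<\min(a,1/2)$. Put $\delta=n^{-a'}$ and $r^d=\lambda/(nt_0)$.

With probability tending to one, $A\leftrightarrow_rB$ holds for a sample of size $\lceil nZ_\tau(1+\delta)\rceil$ from $f_\tau$, and fails for a sample of size $\lfloor nZ_{\tau'}(1-\delta)\rfloor$ from $f_{\tau'}$. Since $\delta\sqrt n\to\infty$, the Poisson processes with intensities
$$\nu=n(1+2\delta)e^{\tau q}f\qquad\text{and}\qquad\nu'=n(1-2\delta)e^{\tau'q}f$$
connect with probabilities tending to $1$ and $0$. For $\mu=\min(\nu,\nu')$, the probability also tends to $0$.

Now $\nu\le(1+5\delta)\mu$ for large $n$, and $\nu=\mu$ outside a ball of radius $C\sqrt\delta$ around $x_0$. By Lemma 3.4, the connection probabilities for $\nu$ and $\mu$ differ by at most $C\delta(n\delta^{d/2})^\gamma$. This tends to $0$ by the choice of $a'$, a contradiction. $\square$

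**Proof of Corollary 3.2** (a) Represent the edges by disjoint intervals of mass $w=-\log(1-p)$. An edge is open when its interval contains a point of $\omega$. Two points are adjacent when their edges share a vertex, and $A$ and $B$ correspond to the edges touching the two terminal sets. On the interval of $e$, we have $\pi=(1-p)\mathrm{Inf}_e$. Theorem 3.2 gives the first inequality.

It follows that the $j$-th largest influence is at most $Cj^{\gamma-1}$. As $(1-\gamma)(1+2\gamma)>1$, the sum $\sum_e\mathrm{Inf}_e^{1+2\gamma}$ is bounded. This gives the second inequality.

(b) Let $P_b(p)=\mathbb P_p(\Lambda_b\leftrightarrow\partial\Lambda_{2b})$. By the standard block argument, there is $c_d>0$ such that percolation does not occur if $P_b(p)<c_d$ for some $b\ge1$. This condition is open in $p$, so $P_b(p_c)\ge c_d$ for all $b$. By (a) and Russo's formula, $P_b'\le Cb^{\gamma d}$ near $p_c$. Hence $P_b(p)\ge c_d/2$ for $b=\lfloor c(p_c-p)^{-1/(\gamma d)}\rfloor$, with $c>0$ small.

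On the other hand, $\mathbb P_p(0\leftrightarrow\partial\Lambda_b)\le Cb^{d-1}e^{-b/\Xi(p)}$, with $C$ independent of $p$ (Grimmett [10], Theorem 6.10). So $P_b(p)\le Cb^{2d}e^{-b/\Xi(p)}$. Therefore $\Xi(p)\ge b/(C\log b)$, which proves (b).

(c) A sequence of events is noise sensitive if $\sum_e\mathrm{Inf}_e^2\to0$. This is due to Benjamini, Kalai and Schramm [2] for $p=1/2$; see Keller and Kindler [15] for $p$ bounded away from $0$ and $1$. So the first claim follows from (a). In the example, each edge has $b^{d-1}$ translates with the same influence. By (a), the largest influence is at most $Cb^{(d-1)(\gamma-1)}$. $\square$

## A Results on components

The sets $A$ and $B$ play no role in this appendix, and all constants $C$ are universal. For a Borel set $U\subset\mathcal X$, let $\mathcal C$ be the union of the components of $\omega$ that meet $U$. Put
$$R=U\cup\mathcal N(\mathcal C),\qquad K=|\mathcal C|,\qquad v=\mu(R).$$
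For $0<\varepsilon<1$, let $\alpha(\varepsilon)=1-(1-\varepsilon)e^\varepsilon$. Its power series shows that $\varepsilon^2/2\le\alpha(\varepsilon)\le\varepsilon^2$.

We write $\mathbf P$ and $\mathbf E$ when $U=\mathcal N(\{y\})$, where the *root* $y$ has law $\mu/W$ and is independent of $\omega$. In that case $\{y\}\cup\mathcal C$ is the component of $y$ in $\omega\cup\{y\}$. It has $K+1$ points, and its neighborhood has measure $v$. The Mecke formula reads
$$\mathbb E\sum_{\xi\text{ component of }\omega}\ \sum_{y\in\xi}F(y,\xi\setminus\{y\})=W\,\mathbf E\,F(y,\mathcal C).\tag{A.1}$$

**Proposition A.1** *(i) Given $\mathcal C$, the set $\omega\setminus\mathcal C$ is a Poisson process with intensity $\mu$ on $\mathcal X\setminus R$.*

*(ii) The law of $\mathcal C$ under the intensity $(1-\varepsilon)\mu$ has density $(1-\varepsilon)^Ke^{\varepsilon v}$ with respect to its law under $\mu$. In particular,*
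$$\mathbb E\big[(1-\alpha(\varepsilon))^Ke^{\varepsilon(v-K)}\big]=1.\tag{A.2}$$

*(iii) For every $k\ge1$ and every event $E\subset[K\le k]$,*
$$\mathbb E\big[(v-K)_+\mathbf 1_E\big]\le C\sqrt k\;\mathbb P(E)^{7/8}.$$

*Statements (ii) and (iii) also hold under $\mathbf P$.*

**Proof** Let $\xi$ be a finite set all of whose components meet $U$, and put $R_\xi=U\cup\mathcal N(\xi)$. Then $\mathcal C=\xi$ if and only if $\omega\cap R_\xi=\xi$. By the multivariate Mecke formula,
$$\mathbb E\,F(\mathcal C,\omega\setminus\mathcal C)=\sum_{j\ge0}\frac1{j!}\int e^{-\mu(R_\xi)}\,\mathbb E\,F(\xi,\omega\setminus R_\xi)\,\mu^{\otimes j}(\mathrm d\xi),$$
where the integral is over such sets with $j$ points. This gives (i) and (ii).

For (iii), take $\varepsilon=1/(2\sqrt k)$. On $[K\le k]$, we have $(1-\alpha(\varepsilon))^K\ge3/4$. So (A.2) yields
$$\mathbb E\big[e^{(v-K)/(2\sqrt k)}\mathbf 1_{[K\le k]}\big]\le4/3.$$
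The $L^8$ norm of $(v-K)_+\mathbf 1_{[K\le k]}$ is therefore at most $C\sqrt k$, and Hölder's inequality concludes. The same arguments apply after averaging over the root. $\square$

The next result says that a deep component is rarely small.

**Proposition A.2** *Let $\ell\ge2$ and $V\ge\ell$. The set of locations from which some component with at most $V$ points is $\ell$-deep has expected measure at most*
$$C\,W\,V^3\exp\Big(-\frac{\ell^2}{100V}\Big).$$

**Proof** Fix $0<\varepsilon<1$, and color each point green independently with probability $\alpha=\alpha(\varepsilon)$. Let $\Gamma$ be the event that $\mathcal C$ contains a green point. On $\Gamma$, call a point *essential* if its removal destroys $\Gamma$. Let $S$ be the number of essential points, with $S=0$ off $\Gamma$. We claim that, for every network, every $U$ and every $j\ge1$,
$$\mathbb E\binom Sj\le\varepsilon^{-j}\,\mathbb P(\Gamma).\tag{A.3}$$

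As in (2.2), $\mathbb ES=\mathbb E[\mathbf 1_\Gamma(|\omega|-W)]=\mathbb E[\mathbf 1_{\Gamma^c}(W-|\omega|)]$. By Proposition A.1 (i), $\mathbb E[|\omega|\mid\mathcal C]=K+W-v$. Hence
$$\mathbb ES=\mathbb E\big[(1-\alpha)^K(v-K)\big].$$
Using $e^x\ge1+x$ in (A.2), we get $1\ge\mathbb P(\Gamma^c)+\varepsilon\,\mathbb ES$. This is (A.3) for $j=1$.

Let $j\ge2$. On $\Gamma$, choose a shortest chain from $U$ to a green point. It contains all the essential points. Count each set of $j$ essential points according to its first element $y$ along this chain, and apply the Mecke formula to $y$. From here on, $\omega$, $\mathcal C$, $R$ and $\Gamma$ refer to the configuration without $y$.

In that configuration, $\Gamma$ fails and $y\in R$. The part of the chain after $y$ ends at a green point, so it avoids $\mathcal C$. It realizes the event $\Gamma_y$ that $\omega\setminus\mathcal C$ contains a chain from $y$ to a green point. The other $j-1$ points are essential for $\Gamma_y$, since any chain realizing $\Gamma_y$ can be joined to $U$ through $y$ and $\mathcal C$. Let $S_y$ be the number of points essential for $\Gamma_y$. Condition on $\mathcal C$ and its colors, and apply the induction hypothesis on $\mathcal X\setminus R$. This gives
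$$\mathbb E\binom Sj\le\int\mathbb E\Big[\mathbf 1_{\Gamma^c}\mathbf 1_{[y\in R]}\binom{S_y}{j-1}\Big]\mu(\mathrm dy)\le\varepsilon^{1-j}\int\mathbb P(\Gamma^c,\ y\in R,\ \Gamma_y)\,\mu(\mathrm dy).$$
On the last event, adding $y$ makes $\Gamma$ occur. The last integral is therefore at most $\mathbb ES$, and (A.3) follows. Summing over $j$, we obtain
$$\mathbb E(1+\varepsilon/2)^S\le2.\tag{A.4}$$

Now take a random root $y$. Let $E$ be the event that $K\le V$ and $\mathcal C$ is $(\ell-1)$-deep from $y$. On $E$, choose a point of $\mathcal C$ with at least $\ell-1$ compulsory points. With conditional probability at least $\alpha(1-\alpha)^V$, it is the only green point of $\mathcal C$, and then $S\ge\ell-1$. Taking $\varepsilon=\ell/(12V)$ in (A.4), we find
$$\mathbf P(E)\le\frac{2(1+\varepsilon/2)^{1-\ell}}{\alpha(1-\alpha)^V}\le CV^2e^{-\varepsilon\ell/3+2\varepsilon^2V}=CV^2e^{-\ell^2/(72V)}.$$

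Finally, suppose that a component $\xi$ is $\ell$-deep from $x$. Then $x$ is adjacent to some $y\in\xi$. The set $\xi\setminus\{y\}$ is $(\ell-1)$-deep from $y$, because a chain from $y$ becomes a chain from $x$ when $y$ is put in front. By (A.1), the expected measure in the statement is at most $W\,\mathbf E[v\mathbf 1_E]$. By Proposition A.1 (iii), this is at most $CWV\,\mathbf P(E)^{7/8}$, which gives the result. $\square$

The following is the argument of [1] and [14], written for Poisson processes.

**Proposition A.3** *Let $V\ge1$. The set of locations adjacent to two components, each with more than $V$ points, has expected measure at most*
$$3W\Big(\frac1V+\mathbf E\,\frac{(v-K)_+}{\max(V,K)}\Big).$$

**Proof** Color each point green with probability $1/V$, and call a component green if it contains a green point. Let $G(x)$ be the number of green components adjacent to $x$. Since $(1-e^{-1})^2>1/3$, the expected measure is at most $3\int\mathbb P(G(x)\ge2)\,\mu(\mathrm dx)$.

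By Fubini's theorem and the Mecke formula,
$$\mathbb E\sum_{\xi\text{ green}}\mu(\mathcal N(\xi))=\int\mathbb E\,G\,\mathrm d\mu,\qquad\mathbb E\sum_{\xi\text{ green}}|\xi|\le\frac WV+\int\mathbb P(G\ge1)\,\mathrm d\mu.$$
Subtracting, and using $\mathbf 1_{[G\ge2]}\le G-\mathbf 1_{[G\ge1]}$, we get
$$\int\mathbb P(G\ge2)\,\mathrm d\mu\le\frac WV+\mathbb E\sum_{\xi\text{ green}}\big(\mu(\mathcal N(\xi))-|\xi|\big).$$
By (A.1), the last expectation equals
$$W\,\mathbf E\Big[(v-K-1)\,\frac{1-(1-1/V)^{K+1}}{K+1}\Big].$$
The fraction is at most $1/\max(V,K)$, which concludes the proof. $\square$

At a single scale $\ell$, these estimates bound the proportion of important locations by $C\sqrt{\log\ell}/\ell$, which is not enough. The gain comes from comparing scales, since the size of the root's component cannot be close to $\ell^2$ for many values of $\ell$ at once.

**Proposition A.4** *There is a universal integer $J\ge1$ such that, for every network, some $\ell\in\{2^{J+1},2^{J+2},\dots,2^{2J}\}$ satisfies*
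$$\mathbb E\,\mu(\mathcal I_\ell)\le2^{-12}sW,\qquad s=\frac1{4\ell}.$$

**Proof** Let $H\ge1$ be a constant, and let $J$ be large. For $\ell$ in the given range, set
$$V=\frac{\ell^2}{2000J},\qquad E_\ell=\Big[\frac{\ell^2}{J^3}<K\le H\ell^2\Big].$$
Each value of $K$ belongs to at most $1+\log_4(HJ^3)$ of these $J$ events. We may therefore choose $\ell$ such that
$$\mathbf P(E_\ell)\le C\,\frac{\log(HJ)}J.\tag{A.5}$$

Let $\mathbf P^-$ and $\mathbf E^-$ refer to the network with intensity $(1-s)\mu$, and put $v^-=(1-s)v$. The root has the same law in both networks. By Proposition A.1 (ii) and Hölder's inequality,
$$\mathbf P^-(E_\ell)\le\mathbf P(E_\ell)^{7/8}\Big(\mathbf E\big[(1-s)^{8K}e^{8sv}\mathbf 1_{[K\le H\ell^2]}\big]\Big)^{1/8}.$$
For $s\le1/16$, we have $(1-s)^8\le(1-8s)e^{56s^2}$. Also, $\mathbf E[(1-8s)^Ke^{8sv}]=1$. Since $s\ell=1/4$, it follows that
$$\mathbf P^-(E_\ell)\le e^H\,\mathbf P(E_\ell)^{7/8}.\tag{A.6}$$

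If $x\in\mathcal I_\ell$, then either some component of $\omega^-$ with at most $V$ points is $\ell$-deep from $x$, or $x$ is adjacent to two components with more than $V$ points each. Apply Propositions A.2 and A.3 to $\omega^-$, and divide by its total mass $(1-s)W$:
$$\frac{\mathbb E\,\mu(\mathcal I_\ell)}W\le CV^3e^{-20J}+\frac3V+3\,\mathbf E^-\frac{(v^--K)_+}{\max(V,K)}.$$
Since $\ell\le4^J$, the first term is at most $C\ell^{-8}$. The second equals $6000J/\ell^2$.

We split the last expectation into three parts, and bound each with Proposition A.1 (iii).

- The part $[K\le\ell^2/J^3]$ contributes at most $C\ell J^{-3/2}/V\le C/(\ell\sqrt J)$.
- Cut $[K>H\ell^2]$ into dyadic ranges $[k<K\le2k]$. Each contributes at most $C/\sqrt k$, for a total of at most $C/(\ell\sqrt H)$.
- Cut $E_\ell$ according to $[K\le V]$ and the dyadic ranges above $V$. The total is at most $CV^{-1/2}\,\mathbf P^-(E_\ell)^{7/8}$.

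Combining these bounds with (A.5) and (A.6), and recalling that $\ell>2^J$, we obtain
$$\frac{\ell\;\mathbb E\,\mu(\mathcal I_\ell)}W\le C\Big[\frac1{\sqrt H}+\frac1{\sqrt J}+e^H\sqrt J\,\Big(\frac{\log(HJ)}J\Big)^{49/64}\Big].$$
As $49/64>1/2$, we can choose first $H$ and then $J$, independently of the network, so that the right-hand side is at most $2^{-14}$. Since $s=1/(4\ell)$, this is the stated bound. $\square$
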